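\documentclass[twocolumn,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\one}{\mathbf{1}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\kBP}{\kappa_{\mathrm{BP}}}\newcommand{\kMB}{\kappa_{\mathrm{MB}}}
\newcommand{\PC}{\Pi_{\bA_C}^{\perp}}

\begin{document}
\title{Multi-Branch Matching Pursuit and the Computational Limit
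of the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exhaustive search stably recovers $K$-sparse signals whenever the
restricted isometry constant obeys $\delta_{2K}<1$, while the sharp
condition for basis pursuit is $\delta_{2K}<1/\sqrt2\approx0.707$.
We show that a computational transition takes place in between, at
$\delta^*=(7+4\sqrt2)/17\approx0.745$. Below $\delta^*$, a
multi-branch matching pursuit stably recovers every $K$-sparse signal
with a tree of $2^{O(K)}$ nodes, whatever the size of the dictionary.
From $\delta^*$ on, no polynomial-time algorithm achieves stable
recovery, unless the planted clique conjecture is false. Under the same
conjecture, $\delta^*$ is the exact polynomial-time threshold for
finding $O(K)$ atoms that carry a fixed fraction of the signal energy.
The results extend to restricted isometries of order $tK$ for every
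integer $t\ge2$. In terms of the restricted condition number, the
transition always lies exactly one unit above the threshold of basis
pursuit.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} estimation tasks, target localization among them,
ask for a sparse solution of an underdetermined linear system. One
observes $\bY=\bA\bX+\bE$, where the dictionary $\bA$ has $n$ atoms,
$\bX$ has at most $K$ non-zero rows, and $\bE$ is noise. Trying all
$\binom nK$ supports is out of reach, so compressed sensing looks for
properties of $\bA$ under which a fast algorithm does nearly as well.

The best known of these is the restricted isometry property (RIP)
\cite{CT}. If $\delta_{2K}<1$, exhaustive search recovers $\bX$ with an
error proportional to the noise. Basis Pursuit (BP) does the same if
$\delta_{2K}<\sqrt2-1$ \cite{Candes}. A series of improvements ended
with the condition $\delta_{2K}<1/\sqrt2$ of Cai and Zhang \cite{CZ},
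which is sharp for BP by the examples of Davies and Gribonval
\cite{DG}. Those examples leave open what other algorithms can do when
$1/\sqrt2\le\delta_{2K}<1$.

Tree search is a natural candidate for this range. Rossi, Haimovich and
Eldar \cite{RHE} studied Multi-Branch Matching Pursuit (MBMP), which
needs a correct atom only among the $d$ best correlated ones. They
showed that branching relaxes the coherence-based recovery conditions.
They also pointed out that the RIP guarantee available for tree search
\cite{MMP} is no better than that of BP. This raises two questions. Can
branching pass the RIP bound of BP? And if branching stops working at
some point, can a different algorithm continue from there?

Earlier lower bounds address related problems. \c{C}ivril \cite{Civril}
proved hardness of sparse approximation in terms of coherence, and asked
for an analogue in terms of the restricted isometry constant. Hardness
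of sparse regression for suitable designs is shown in \cite{ZWJ,GVV}.
Planted cliques give hardness of sparse principal component analysis
\cite{BR} and of \emph{certifying} the RIP \cite{KZ,WBP}. Closest to
our approach are \cite{BDT,KKMR}, which obtain hard regression problems
from a hidden sparse direction of small variance, called a negative
spike; see also \cite{BB}. To our knowledge, none of these works gives
a value of $\delta_{2K}$ at which recovery becomes hard.

This work answers both questions with one constant $\delta^*$:
(\textit{i}) if $\delta_{2K}\le\delta<\delta^*$, a multi-branch pursuit
recovers every $K$-sparse signal with a tree whose size does not depend
on $n$; (\textit{ii}) for dictionaries with $\delta_{2K}\le\delta^*$,
stable recovery is as hard as detecting a planted clique. Thus, under
the planted clique conjecture, the largest $\delta_{2K}$ that any
polynomial-time algorithm can tolerate lies between $0.707$ and
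$0.745$. The main step in (\textit{ii}) is a triangular construction
that turns an ordinary planted clique instance into a dictionary with a
hidden sparse direction of nearly zero gain.

Section \ref{sec:problem} states the recovery tasks, and Section
\ref{sec:alg} describes the algorithm. The guarantee and its converse
are in Section \ref{sec:main}. Section \ref{sec:num} evaluates the
thresholds, Section \ref{sec:conc} concludes, and the Appendix contains
the proofs.

Notation: $\ba_g$ is column $g$ of $\bA$, and $\bA_C$ collects the
columns indexed by $C$. The projector onto the orthogonal complement of
their span is $\PC$. For a matrix $\bX$ with $n$ rows, $\bX_C$ keeps
the rows in $C$ and sets the others to zero. The support of $\bX$ is its
set of non-zero rows, and $\bX$ is $K$-sparse if there are at most $K$
of them. We write
$\langle\mathbf P,\mathbf Q\rangle\triangleq
\operatorname{Re}\operatorname{tr}(\mathbf P^H\mathbf Q)$, and
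$\|\cdot\|$ is the Euclidean or Frobenius norm. The indicator vector of
$S$ is $\one_S$, and $\one$ is the all-ones vector.

\section{Sparse Recovery Problem}\label{sec:problem}

Let $\bA\in\mathbb C^{m\times n}$, and let
$\bX\in\mathbb C^{n\times l}$ be $K$-sparse with support $S$. An
algorithm is given $\bA$, $K$, a noise bound $\eta$, and
\begin{equation}
\bY=\bA\bX+\bE,\qquad\|\bE\|\le\eta .
\end{equation}

\begin{definition}[RIP class]
We write $\bA\in\cR(s,\kappa)$ if
\begin{equation}
\|\bz\|^2\le\|\bA\bz\|^2\le\kappa\|\bz\|^2
\quad\text{for all $s$-sparse }\bz .\label{eq:rip}
\end{equation}
\end{definition}

Up to a scaling of $\bA$, this is the condition
$\delta_s\le(\kappa-1)/(\kappa+1)$. Summing over columns extends
(\ref{eq:rip}) to $s$-sparse matrices. For real $\bA$ it suffices to
check real $\bz$.

Throughout, $t\ge2$ is a fixed integer, the order of the RIP is $s=tK$,
and
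\begin{equation}
\kBP\triangleq\big(\sqrt t+\sqrt{t-1}\big)^2,\qquad
\kMB\triangleq\kBP+1 .
\end{equation}
The sharp condition for BP is $\delta_{tK}<\sqrt{1-1/t}$ \cite{CZ},
which reads $\kappa<\kBP$. For $t=2$ we have $\kMB=4+2\sqrt2$, which
corresponds to $\delta^*$.

\begin{definition}[Recovery tasks]
Let $c\ge1$. \emph{Stable recovery} with constant $c$ means returning
$\hat\bX$ with $\|\hat\bX-\bX\|\le c\eta$. \emph{Shortlisting} with
constant $c$ means returning, whenever $\|\bX\|\ge c\eta$, a set $H$
with $|H|\le cK$ and $\|\bX_H\|\ge\|\bX\|/c$.
\end{definition}

Shortlisting is what a tree search needs in order to choose its first
branches. It is the weaker task. Indeed, let $H$ index the $K$ largest
rows of a stable estimate $\hat\bX$. Then
$\|\bX_H\|\ge\|\hat\bX_S\|-c\eta\ge\|\bX\|-2c\eta$, so $H$ is a
shortlist with constant $4c$.

\section{Multi-Branch Matching Pursuit}\label{sec:alg}

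\subsection{Matching pursuit}

Given a provisional support $C$, matching pursuit ranks the indices
$g\notin C$ by the score $\|\ba_g^H\PC\bY\|$ and appends the first one.
MBMP creates one child for each of the first $d$ indices. The algorithm
of \cite{RHE} also renormalizes the projected atoms and orthonormalizes
the residual. We omit these two refinements.

\subsection{Grouped MBMP}

We also allow a branch to append several indices at once. For every
$j\ge1$, a node has one child for each set of $j$ indices among the
first $dj$. The case $j=1$ is the branching rule of MBMP. Ties are
broken arbitrarily, and a list shorter than $dj$ is used in full.

\begin{algorithm}
\caption{Grouped multi-branch matching pursuit}\label{alg}
\textbf{Input}: $\bY$, $\bA$, $K$, and an integer $d$

1:\ \ Create a root with $C=\emptyset$

2:\ \ \textbf{for} each unexpanded node with $|C|<K$

3:\ \ \quad Rank all $g\notin C$ by decreasing $\|\ba_g^H\PC\bY\|$

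4:\ \ \quad\textbf{for} $j=1,\dots,K-|C|$

5:\ \ \qquad For each $j$-subset $J$ of the first $dj$ indices,

\qquad\qquad create a child tagged with $C\cup J$

6:\ \ Select the node that minimizes $\|\PC\bY\|$

7:\ \ Return the least squares fit $\hat\bX$ on its support
\end{algorithm}

\subsection{Computational Complexity}

A node has at most $\binom{dj}{j}\le(ed)^j$ children that append $j$
indices. An integer $r\ge1$ is an ordered sum of positive integers in
$2^{r-1}$ ways, so at most $2^{r-1}(ed)^r$ nodes have $|C|=r$. The tree
therefore has at most $(2ed)^K$ nodes, each of polynomial cost.

\section{Recovery Guarantees and Their Limit}\label{sec:main}

Lemma \ref{lem:dmax} bounds the scores outside the support, and Theorem
\ref{th:rec} turns this bound into a recovery guarantee. Proposition
\ref{prop:tight} shows that the guarantee is sharp for the tree search.
Theorem \ref{th:hard} extends the failure to all polynomial-time
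algorithms.

\subsection{Recovery below $\kMB$}

The recovery conditions of \cite{RHE} involve the $d$-th largest value
outside the support. The RIP controls the $d$-th largest score once $d$
is a multiple of $K$.

\begin{lemma}[Scores outside the support]\label{lem:dmax}
Let $\bA\in\cR(tK,\kappa)$ and $\bX\ne\mathbf0$. Let $D\ge t$ be an
integer, and put
\begin{equation}
\phi\triangleq\sqrt{\frac{\kappa(1+1/D)-1}{\kBP}} .\label{eq:phi}
\end{equation}
Every set $O$ of $DK$ indices outside $S$ satisfies
\[
\frac1{|O|}\sum_{g\in O}\|\ba_g^H\bY\|\le\frac1{\sqrt K}
\Big(\phi\,\frac{\|\bA\bX\|^2}{\|\bX\|}+\sqrt\kappa\,\|\bE\|\Big).
\]
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Without noise, some correct atom has a score of at least
$\|\bA\bX\|^2/(\sqrt K\|\bX\|)$. So branching finds a correct atom when
$\phi<1$, and this can be arranged exactly when $\kappa<\kMB$. For such
$\kappa$, fix $D\ge t$ with $\phi<1$ and set
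\begin{equation}
\omega\triangleq\frac{1-\phi}{4\kappa},\qquad
d\triangleq\Big\lceil\frac{D+1}{\omega^2}\Big\rceil .\label{eq:const}
\end{equation}
These constants depend only on $t$ and $\kappa$.

\begin{theorem}[Recovery of any $K$-sparse signal]\label{th:rec}
Let $\kappa<\kMB$ and $\bA\in\cR(tK,\kappa)$.

(a) If $\|\bE\|\le\omega\|\bX\|$, the set $H$ of the
$\min\{n,(D+1)K\}$ indices with the largest $\|\ba_g^H\bY\|$ satisfies
$\|\bX_H\|\ge\omega\|\bX\|$.

(b) Algorithm \ref{alg}, with $d$ as in (\ref{eq:const}), returns a
$K$-sparse $\hat\bX$ such that
\[
\|\hat\bX-\bX\|\le\big(2+\sqrt\kappa/\omega\big)\|\bE\| .
\]
If every non-zero row of $\bX$ has norm above $\|\bE\|/\omega$, some
node of the tree is tagged with $S$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

In particular, noiseless recovery is exact, also on dictionaries for
which BP fails. No fixed $d$ extends the range further.

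\begin{proposition}\label{prop:tight}
For all $\kappa>\kMB$ and $n>K$ there are $\bA\in\cR(tK,\kappa)$ and a
set $S$ of size $K$ such that, for $\by=\bA\one_S$, every atom outside
$S$ has a larger score $|\ba_g^H\by|$ than every atom in $S$.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

\subsection{Hardness from $\kMB$ on}

Let $G(M,1/2)$ be the uniformly random graph on $M$ vertices. We use the
following standard assumption (see, e.g., \cite{BR,BB}).

\smallskip\noindent\textbf{Planted clique conjecture.} \emph{Fix any
$\gamma\in(0,1/2)$. No randomized polynomial-time test distinguishes
$G(M,1/2)$ from the same graph with a clique added on
$\lceil M^{1/2-\gamma}\rceil$ random vertices, with both error
probabilities tending to zero.}\smallskip

\begin{theorem}[Hardness under the RIP]\label{th:hard}
Assume the planted clique conjecture, and fix $\kappa\ge\kMB$ and
$c\ge1$. None of the following tasks has a randomized polynomial-time
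algorithm that succeeds with probability $2/3$ on every instance with
$\bA\in\cR(tK,\kappa)$:

(a) shortlisting with constant $c$;

(b) stable recovery with constant $c$;

(c) finding a $(t-1)K$-sparse $\hat\bX$ whose residual
$\|\bY-\bA\hat\bX\|$ is at most $c$ times that of the best $K$-sparse
fit.

This holds already for real data, one snapshot, and signals with entries
in $\{0,1\}$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Theorems \ref{th:rec}(a) and \ref{th:hard}(a) give a dichotomy.

\begin{corollary}[Exact threshold]
Under the planted clique conjecture, shortlisting over $\cR(tK,\kappa)$
is possible in polynomial time, with some constant $c$, if and only if
$\kappa<\kMB$.
\end{corollary}

\subsection{Discussion}

The hard dictionaries behave, on sparse vectors, like a dictionary with
Gram matrix
\begin{equation}
\mathbf G\triangleq\mathbf I-\frac1K\one_S\one_S^T
+\frac1{tK}\one\one^T .\label{eq:G}
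\end{equation}
Since $\mathbf G\one_S=\one/t$, all atoms are equally correlated with
the data. The matrix $\mathbf G$ itself reveals $S$, so its negative
term has to be hidden. The signed adjacency matrix of a graph with a
planted clique hides such a term. However, substituting it into
(\ref{eq:G}) destroys positive semidefiniteness when the clique is small
enough to be hard to find.

We therefore build a factor of $\mathbf G$ directly. The atoms are
arranged in layers, and layer $i$ consists of $i$-tuples of vertices.
The hidden support in one layer is, approximately, a known linear
function of the hidden support in any later layer. This works in one
direction only, which is enough for a triangular factor.

The matrix so obtained has $n+1$ rows, but this is not essential. A
random projection to $O(K\log n)$ rows nearly preserves norms on all
subspaces spanned by $\by$ and $tK$ atoms \cite{BDDW}. The inequalities
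in Appendix D hold with a fixed margin, so Theorem \ref{th:hard} also
holds with $m=O(K\log n)$.

Since $\kMB<4t$, Theorem \ref{th:hard}(c) shows that about $\kappa K/4$
atoms are needed to compete efficiently with the best $K$-sparse fit.
Axiotis and Sviridenko \cite{AS} achieve $O(\kappa K)$ atoms and
conjectured that the order is optimal. A lower bound of nearly this
order has been announced under a form of the small-set expansion
hypothesis \cite{LMW}.

\section{Numerical Results}\label{sec:num}

Table \ref{tab} evaluates the thresholds from their closed forms. The
gap between BP and the hardness bound closes quickly as $t$ grows.

\begin{table}[h]
\centering
\caption{Thresholds for the RIP of order $tK$}\label{tab}
\begin{tabular}{c|cc|cc}
$t$&$\kBP$&$\kMB$&$\delta_{tK}$ at $\kBP$&$\delta_{tK}$ at $\kMB$\\\hline
2&5.828&6.828&0.7071&0.7445\\
3&9.899&10.899&0.8165&0.8319\\
4&13.928&14.928&0.8660&0.8744\\
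10&37.974&38.974&0.9487&0.9500
\end{tabular}
\end{table}

For example, if $\delta_{2K}=0.72$, then $D=9$ gives $\phi<1$. Without
noise, a correct atom is then among the $10K$ best correlated ones. The
constants $\omega$ and $d$ have not been optimized and are not meant for
practical use.

\section{Conclusions}\label{sec:conc}

Branching improves the RIP guarantee of BP by exactly one unit of the
restricted condition number. Under the planted clique conjecture, no
polynomial-time algorithm recovers stably at or beyond that point, or
even produces a shortlist. Two questions remain open. For
$\kBP\le\kappa<\kMB$ our full recovery takes $2^{O(K)}$ nodes, so the
polynomial-time threshold for full recovery is only confined to
$[\kBP,\kMB]$. Also, the hard instances carry noise of an arbitrarily
small but fixed relative size, so Theorem \ref{th:hard} does not cover
algorithms that work only on exact data.

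\section{Appendix}

\subsection{Proof of Lemma \ref{lem:dmax}}

We average RIP inequalities over sparse vectors, in the spirit of
\cite{CZ}. By homogeneity let $\|\bX\|=1$, and put
$q\triangleq\|\bA\bX\|^2\ge1$. For $g\in O$, choose a unit row vector
$\bv_g$ such that $\bB_g\triangleq\ba_g\bv_g$ satisfies
$\langle\bB_g,\bY\rangle=\|\ba_g^H\bY\|$. Let $\bar\bB$ be the mean of
the $\bB_g$, and let $\theta\triangleq\langle\bar\bB,\bA\bX\rangle$. The
mean score equals $\theta+\langle\bar\bB,\bE\rangle$.

Over pairs $g\ne g'$ in $O$, let $\rho$ be the mean of
$\langle\bB_g,\bB_{g'}\rangle$ and let $\sigma$ be the mean of
$\|\bB_g-\bB_{g'}\|^2/2$. By (\ref{eq:rip}), $\sigma\le\kappa$. For a
uniformly random $s$-subset $J$ of $O$, let $\mathbf Z$ have rows
$\bv_g$ for $g\in J$ and zero rows elsewhere. Then $\|\mathbf Z\|^2=s$
and
\begin{equation}
\mathbb E\,\bA\mathbf Z=s\bar\bB,\qquad
\mathbb E\|\bA\mathbf Z\|^2=s\sigma+s^2\rho .\label{eq:mom}
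\end{equation}
We use (\ref{eq:mom}) for four values of $s$.

For $s=K$, Jensen's inequality and (\ref{eq:rip}) give
$\|\bar\bB\|^2\le\kappa/K$. This bounds $\langle\bar\bB,\bE\rangle$ as
required.

For $s=DK$ we get $\|\bar\bB\|^2=\rho+\sigma/(DK)$. Since
$\theta^2\le q\|\bar\bB\|^2$, it follows that
$K\rho\ge K\theta^2/q-\kappa/D$.

For $s=tK$, the upper bound in (\ref{eq:rip}) gives
$\sigma+tK\rho\le\kappa$. With $\kappa'\triangleq\kappa(1+1/D)$, the
last two inequalities yield
\begin{equation}
\sigma+(t-1)K\rho\le\kappa'-K\theta^2/q .\label{eq:gain}
\end{equation}

For $s=(t-1)K$, apply the lower bound in (\ref{eq:rip}) to
$\tau\bX+\mathbf Z$ and average. For every real $\tau$,
\[
(q-1)\tau^2+2s\theta\tau+s(\sigma+s\rho-1)\ge0 .
\]
Hence $s\theta^2\le(q-1)(\sigma+s\rho-1)$. Inserting (\ref{eq:gain}) and
collecting the terms in $\theta^2$ gives
\[
\frac{K\theta^2}{q^2}\le(\kappa'-1)\frac{q-1}{q(tq-1)} .
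\]
Put $u=q-1\ge0$. Since $tu^2+(t-1)\ge2u\sqrt{t(t-1)}$,
\[
q(tq-1)=tu^2+(2t-1)u+(t-1)\ge u\,\kBP .
\]
Therefore $\theta\le\phi q/\sqrt K$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:rec}}

\emph{The root.} Part (a) is trivial for $\bX=\mathbf0$. Otherwise
normalize $\|\bX\|=1$ and suppose that $\|\bE\|\le\omega$. Put
$\bR\triangleq\bA^H\bY$ and
$\epsilon\triangleq\sqrt\kappa\|\bE\|\le(1-\phi)/4$. With $q$ as above,
$\langle\bR,\bX\rangle\ge q-\epsilon$.

If $H$ is not the whole index set, it contains at least $DK$ indices
outside $S$. By Lemma \ref{lem:dmax}, every row of $\bR$ outside $H$
then has norm at most $(\phi q+\epsilon)/\sqrt K$. The row norms of
$\bX$ sum to at most $\sqrt K$. So in all cases
\begin{equation}
\langle\bR_{H\cap S},\bX_H\rangle\ge(1-\phi)q-2\epsilon
\ge2\kappa\omega .\label{eq:corr}
\end{equation}
For $|J|\le K$ we have
$\|\bR_J\|\le\sqrt\kappa\|\bY\|\le\kappa+\epsilon\le2\kappa$. Together
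with (\ref{eq:corr}), this gives $\|\bX_H\|\ge\omega$ and proves (a).

The same bounds give $\|\bR_{H\cap S}\|\ge2\kappa\omega$ and
$\|\bR_H\|^2\le4\kappa^2(D+1)$. By the choice of $d$,
\[
\sum_{g\in H}\|\ba_g^H\bY\|^2\big(\one_S(g)-1/d\big)\ge0 .
\]
Along the ranking, the weights $\|\ba_g^H\bY\|^2$ are non-increasing and
not all zero. Summation by parts shows that $\one_S(g)-1/d$ has a
non-negative sum over some non-empty initial segment. If that segment
contains $j$ elements of $S$, then $j\ge1$ and its length is at most
$dj$. Thus some child of the root contains only correct indices.

\emph{The other nodes.} Let $C\subsetneq S$ and $K'=K-|C|$. If $\bz$ is
$tK'$-sparse and vanishes on $C$, then $\|\PC\bA\bz\|$ is the minimum of
$\|\bA(\bz+\bz')\|$ over $\bz'$ supported on $C$. All these vectors are
$tK$-sparse, so the projected atoms form a dictionary in
$\cR(tK',\kappa)$. Moreover,
\[
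\PC\bY=\PC\bA\bX_{S\setminus C}+\PC\bE .
\]
Hence the argument for the root applies at node $C$ whenever
$\omega\|\bX_{S\setminus C}\|>\|\bE\|$.

Following correct children, we reach a node $C\subseteq S$ with
$\|\bX_{S\setminus C}\|\le\|\bE\|/\omega$. Under the condition on the
rows, this forces $C=S$. In general, the residual at this node is at
most $(1+\sqrt\kappa/\omega)\|\bE\|$, and the selected node does at
least as well. Since $\hat\bX-\bX$ is $2K$-sparse,
\[
\|\hat\bX-\bX\|\le\|\bA(\hat\bX-\bX)\|\le\|\bY-\bA\hat\bX\|+\|\bE\| ,
\]
which proves (b). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:tight}}

Put $\lambda\triangleq\sqrt{1-1/t}$. Then $\lambda>1/2$ and
$2/(1-\lambda)=\kMB$. We claim that, for $|S|=K$, the matrix
(\ref{eq:G}) satisfies
\begin{equation}
(1-\lambda)\|\bz\|^2\le\bz^T\mathbf G\bz\le2\|\bz\|^2\label{eq:Gb}
\end{equation}
for all real $tK$-sparse $\bz$.

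The upper bound follows from $(\one^T\bz)^2\le tK\|\bz\|^2$. For the
lower bound, let $\bu$ and $\bv$ be the restrictions of $\one_S/\sqrt K$
and $\one/\sqrt{tK}$ to the support of $\bz$. With
$a\triangleq\|\bu\|^2\le1$, we have $\bu^T\bv=a/\sqrt t$ and
$\|\bv\|\le1$. Using $1/t=1-\lambda^2$,
\begin{align*}
\bu^T(\lambda\mathbf I+\bv\bv^T)^{-1}\bu
&=\frac1\lambda\Big(a-\frac{a^2/t}{\lambda+\|\bv\|^2}\Big)\\
&\le\frac{a-(1-\lambda)a^2}{\lambda}\le1 .
\end{align*}
The last step holds because the numerator increases on $[0,1]$. Hence
$\bu\bu^T\preceq\lambda\mathbf I+\bv\bv^T$, which proves (\ref{eq:Gb}).

Now replace $\one$ in (\ref{eq:G}) by the vector equal to $1$ on $S$ and
to $1+\epsilon$ elsewhere. The new matrix $\mathbf G'$ is positive
semidefinite, and it obeys (\ref{eq:Gb}) up to $O(\epsilon)$, uniformly
in $n$ and $K$. For small $\epsilon>0$, a multiple of its square root
therefore lies in $\cR(tK,\kappa)$. The entries of $\mathbf G'\one_S$
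equal $1/t$ on $S$ and $(1+\epsilon)/t$ elsewhere. \hfill$\square$

\subsection{Proof of Theorem \ref{th:hard}}

A solution of task (c) satisfies
$\|\hat\bX-\bX\|\le\|\bA(\hat\bX-\bX)\|\le(c+1)\eta$. Stable recovery in
turn gives a shortlist (Section \ref{sec:problem}). So it suffices to
build a planted clique test from a shortlisting algorithm with an
arbitrary constant $c$. Fix
\[
p\triangleq\lceil3tc^2\rceil,\qquad L\triangleq p^3-p^2,\qquad
\gamma\triangleq\frac1{12L}.
\]
All asymptotic statements refer to $M\to\infty$ with these constants
fixed.

\emph{Step 1: tuples of vertices.} Given a graph on $M$ vertices, let
$W(v,v')=1$ for adjacent vertices and $W(v,v')=-1$ otherwise. Put
$P=L(L+1)/2$. Choose $P$ disjoint vertex sets $V_{i,a}$,
$1\le a\le i\le L$, each of size $N=\lfloor M/P\rfloor$, and put
\[
k\triangleq\lceil M^{1/2-\gamma}/P\rceil=\Theta(N^{1/2-\gamma}).
\]
In the planted case, with probability $1-o(1)$, each of these sets
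contains $(1+o(1))k$ clique vertices. In Steps 1--3 we condition on such
a position of the clique.

Let $\mathcal V_i\triangleq V_{i,1}\times\dots\times V_{i,i}$. A tuple
is called \emph{planted} if all its entries are clique vertices. For
$i<j$, $w\in\mathcal V_i$ and $u\in\mathcal V_j$, define
\begin{align*}
\chi(w,u)&\triangleq\prod_{a\le i}\prod_{b\le j}W(w_a,u_b),\\
\Delta_{ij}(w,u)&\triangleq\chi(w,u)-1\{w\text{ and }u\text{ planted}\}.
\end{align*}
The following estimate is proved in Appendix E.

\begin{lemma}\label{lem:rand}
With probability $1-o(1)$, for all $i<j\le L$ and uniformly over
$\bze\in\mathbb R^{\mathcal V_j}$,
\[
\|\Delta_{ij}\bze\|^2\le o(k^i)\big(k^j\|\bze\|^2+\|\bze\|_1^2\big).
\]
\end{lemma}

\emph{Step 2: a triangular matrix.} Layer $i$ consists of $k^{L-i}$
copies of every tuple in $\mathcal V_i$. The $L$ layers together form
the index set, whose size $n$ is polynomial in $M$. Let $S_i$ be the set
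of copies of planted tuples in layer $i$, so that
$|S_i|=(1+o(1))k^L$. Put
\[
S\triangleq\bigcup_iS_i,\qquad K\triangleq|S|,\qquad
\bxi_i\triangleq\one_{S_i}/\sqrt{|S_i|}.
\]

Define an upper triangular $L\times L$ matrix $\mathbf T$ by
\[
T_{ii}=\sqrt{\frac{p^3-i}{p^3-i+1}},\qquad
T_{ij}=-\frac{T_{ii}}{p^3-i}\quad(j>i).
\]
For $i<p^3$ and $j\le p^3$, the same formulas give the Helmert
orthonormal basis of the vectors in $\mathbb R^{p^3}$ with zero sum.
Basis vectors with $i>L$ vanish on the first $L$ coordinates. Padding
$\boldsymbol\beta\in\mathbb R^L$ with zeros therefore shows that
\begin{equation}
\|\mathbf T\boldsymbol\beta\|^2=\|\boldsymbol\beta\|^2
-p^{-3}\Big(\sum_i\beta_i\Big)^2.\label{eq:helm}
\end{equation}
Also, $1-p^{-2}\le T_{ii}^2\le1$ for $i\le L$.

Let $\bB$ be the $n\times n$ block upper triangular matrix with diagonal
blocks $T_{ii}\mathbf I$ and the following blocks for $i<j$: the entry
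between a copy of $w\in\mathcal V_i$ and a copy of $u\in\mathcal V_j$ is
\[
T_{ij}\,k^{-L}\chi(w,u).
\]
This matrix is computed from the graph alone. For the analysis, let
$\bB_0$ have the same diagonal blocks and the blocks
$T_{ij}\bxi_i\bxi_j^T$ for $i<j$.

Let $\bz$ be a real $tK$-sparse unit vector, with part $\bz_j$ in layer
$j$. Let $\bze$ be obtained by summing $\bz_j$ over the copies of each
tuple. Then $\|\bze\|^2\le k^{L-j}$ and $\|\bze\|_1^2\le tK=O(k^L)$. By
Lemma \ref{lem:rand}, the contribution of $\Delta_{ij}$ to $\bB\bz$ has
squared norm at most
\[
k^{-2L}\,k^{L-i}\,\|\Delta_{ij}\bze\|^2=o(1).
\]
The rest of block $(i,j)$ equals $(1+o(1))T_{ij}\bxi_i\bxi_j^T$. Thus
$\|(\bB-\bB_0)\bz\|=o(1)$, uniformly in $\bz$.

Write $\bz_i=\beta_i\bxi_i+\bz_i^\perp$ with $\bz_i^\perp$ orthogonal to
$\bxi_i$. Then
\[
\|\bB_0\bz\|^2=\|\mathbf T\boldsymbol\beta\|^2
+\sum_iT_{ii}^2\|\bz_i^\perp\|^2 .
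\]
The sets $S_i$ have asymptotically equal sizes, so
$\sum_i\beta_i=\sqrt{L/K}\,\one_S^T\bz+o(1)$. Using (\ref{eq:helm}) and
$L/p^3=1-1/p$, we obtain
\begin{equation}
\|\bB\bz\|^2=1-\Big(1-\frac1p\Big)\frac{(\one_S^T\bz)^2}{K}
-r(\bz)+o(1),\label{eq:B}
\end{equation}
where $0\le r(\bz)\le p^{-2}$.

\emph{Step 3: the recovery instance.} Put
$\mu\triangleq(\lambda/p-p^{-2})/2>0$ and
$\alpha\triangleq1-\lambda+\mu$, and define
\[
\bA\triangleq\frac1{\sqrt\alpha}
\begin{bmatrix}\bB\\ \one^T/\sqrt{tK}\end{bmatrix},\qquad
\by\triangleq\frac1{\sqrt\alpha}
\begin{bmatrix}\mathbf0\\ \sqrt{K/t}\end{bmatrix}.
\]
For $\bz$ as above, (\ref{eq:B}) gives $\alpha\|\bA\bz\|^2\le2+o(1)$.
Together with (\ref{eq:Gb}), it also gives
\begin{align*}
\alpha\|\bA\bz\|^2
&\ge\Big(1-\frac1p\Big)\bz^T\mathbf G\bz+\frac1p-\frac1{p^2}-o(1)\\
&\ge1-\lambda+2\mu-o(1).
\end{align*}
Since $2/\alpha<\kMB$, we have $\bA\in\cR(tK,\kMB)$ for large $M$.

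Take $\bx=\one_S$. The last entries of $\by$ and $\bA\bx$ agree. Apply
(\ref{eq:B}) to $\bx/\sqrt K$ and use
$1/\alpha\le t(1+\lambda)\le2t$ to get
\[
\|\by-\bA\bx\|^2\le2tK\big(1/p+o(1)\big).
\]
So $\eta\triangleq\sqrt{5tK/(2p)}$ is a valid noise bound for large $M$,
and $\|\bx\|>c\eta$ by the choice of $p$. All these inequalities have a
fixed margin. They survive rounding the input to rational numbers with
$O(\log M)$ bits.

\emph{Step 4: the test.} The value $K$ is unknown, so we try every value
in $\{1,\dots,n\}$. For each value we form $(\bA,\by,\eta)$ and run the
shortlisting algorithm $M$ times, stopping each run at its polynomial
time bound. From every non-empty returned set $H$ we draw
$R=\lceil3\log_2M\rceil$ indices independently and uniformly, and take
the first vertex of each tuple. We repeat this draw
$\lceil M(2c^3)^R\rceil=M^{O(1)}$ times. We answer ``planted'' if some
draw gives a clique on $R$ distinct vertices.

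With probability $1-o(1)$, $G(M,1/2)$ has no clique of size $R$, and
then the test is correct. In the planted case, with probability
$1-o(1)$, some run with the right $K$ returns a set with $|H|\le cK$ and
$|H\cap S|\ge K/c^2$. A given vertex is the first vertex of only
$O(K/k)$ elements of $S$, and $R=o(k)$. So, given the earlier indices,
each drawn index yields a new clique vertex with probability at least
$1/(2c^3)$. Hence some draw succeeds with probability $1-o(1)$. This
contradicts the planted clique conjecture. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rand}}

Fix $i<j$. For a vertex $v\in V_{i,a}$ and $u\in\mathcal V_j$, put
$\chi_u(v)\triangleq\prod_bW(v,u_b)$. Then
$\chi(w,u)=\prod_a\chi_u(w_a)$, and different vertices $v$ involve
disjoint sets of edges. Let $P_a(u,u')$ be the sum of
$\chi_u(v)\chi_{u'}(v)$ over the clique vertices of $V_{i,a}$, and let
$Q_a(u,u')$ be the same sum over its other vertices.

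Write $u\sim u'$ if the two tuples have the same set of non-clique
entries. If $u\ne u'$, the terms of $Q_a$ are independent uniform signs.
If $u\not\sim u'$, so are the terms of $P_a$. By Hoeffding's inequality
and a union bound, with probability $1-o(1)$,
\begin{align}
|Q_a(u,u')|&\le\sqrt N\log N&&(u\ne u'),\label{eq:Q}\\
|P_a(u,u')|&\le\sqrt k\log N&&(u\not\sim u').\label{eq:P}
\end{align}
In all cases $|P_a(u,u')|\le2k\le\sqrt N$ for large $N$.

\emph{Planted rows.} If $w$ is planted, then $\Delta_{ij}(w,u)$ vanishes
for planted $u$ and equals $\chi(w,u)$ otherwise. These rows contribute
\[
\sum_{u,u'\text{ not planted}}\zeta_u\zeta_{u'}\prod_aP_a(u,u')
\]
to $\|\Delta_{ij}\bze\|^2$. The class of a non-planted tuple under
$\sim$ has at most $(2k)^{j-1}$ elements. By (\ref{eq:P}), the sum is at
most
\[
(2k)^{i+j-1}\|\bze\|^2+(\sqrt k\log N)^i\|\bze\|_1^2 ,
\]
which has the required form.

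\emph{Other rows.} Such a row has a non-clique entry $w_a$, and on it
$\Delta_{ij}=\chi$. It suffices to treat each $a$ separately. The rows
with $w_a$ outside the clique contribute
\begin{equation}
\sum_{u,u'}\zeta_u\zeta_{u'}Q_a(u,u')\,\Gamma(u,u'),\label{eq:rows}
\end{equation}
where $\Gamma\triangleq\prod_{a'\ne a}(P_{a'}+Q_{a'})$ entrywise. The
diagonal terms give at most $N^i\|\bze\|^2$. Here $N^i=o(k^{i+j})$,
because $j\ge i+1$ and $(2i+1)\gamma<1/2$.

Let $\mathbf F$ be the symmetric matrix of the off-diagonal terms of
(\ref{eq:rows}). The array $\Gamma$ does not depend on the edges at
$V_{i,a}$. Condition on the other edges, assuming (\ref{eq:Q}) for
$a'\ne a$. Then
\[
|\Gamma(u,u')|\le h\triangleq(2\sqrt N\log N)^{i-1}\qquad(u\ne u').
\]
Put $s\triangleq\lceil N^{1/3}\rceil$, and first let $\bze$ be a fixed
$2s$-sparse unit vector. Then $\bze^T\mathbf F\bze$ is the sum, over the
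non-clique vertices $v\in V_{i,a}$, of the independent variables
\[
Z_v\triangleq\sum_{u\ne u'}\zeta_u\zeta_{u'}\Gamma(u,u')
\chi_u(v)\chi_{u'}(v).
\]
They have mean zero and satisfy $|Z_v|\le2sh$. A product of four of the
$\chi_u(v)$ has expectation $0$ or $1$, so
\[
\mathbb EZ_v^2\le h^2\,\mathbb E\Big(\sum_u|\zeta_u|\chi_u(v)\Big)^4
\le9^jh^2 .
\]
The last step is Bonami's lemma \cite[Ch.~9]{OD}: a polynomial $f$ of
degree $j$ in independent uniform signs obeys
$\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$. With
$\tau\triangleq s^2\log^2N$, Bernstein's inequality gives
\begin{align*}
\Pr\big(|\bze^T\mathbf F\bze|>\tau h\big)
&\le2\exp\Big(-\frac{\tau^2}{2\cdot9^jN+4s\tau/3}\Big)\\
&=\exp\big(-\Omega(s\log^2N)\big).
\end{align*}
Take a $1/4$-net of the unit sphere on each support of size $2s$. These
nets have at most $(9N^j)^{2s}=\exp(O(s\log N))$ points in total. So,
with probability $1-o(1)$, all principal submatrices of $\mathbf F$ of
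order $2s$ have spectral norm at most $2\tau h$.

Now let $\bze$ be arbitrary. As in \cite{Candes}, sort its entries by
decreasing magnitude and cut it into blocks of $s$ entries. The norms of
the blocks sum to at most $\|\bze\|+\|\bze\|_1/\sqrt s$. Bounding each
pair of blocks gives
\[
|\bze^T\mathbf F\bze|\le4sh\log^2N\,
\big(s\|\bze\|^2+\|\bze\|_1^2\big).
\]
Finally, $s\le k^j$ for large $N$, and
\[
sh\log^2N=N^{i/2-1/6+o(1)}=o(k^i),
\]
because $i\gamma\le1/12$. The number of triples $(i,j,a)$ is constant,
so the lemma follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear
programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Candes} E.~J. Cand\`es, ``The restricted isometry property and
its implications for compressed sensing,'' \emph{C. R. Math.},
vol.~346, 2008.
\bibitem{CZ} T.~T. Cai and A.~Zhang, ``Sparse representation of a
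polytope and recovery of sparse signals and low-rank matrices,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{DG} M.~E. Davies and R.~Gribonval, ``Restricted isometry
constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{RHE} M.~Rossi, A.~M. Haimovich, and Y.~C. Eldar,
``Multi-branch matching pursuit with applications to MIMO radar,''
arXiv:1312.5765.
\bibitem{MMP} S.~Kwon, J.~Wang, and B.~Shim, ``Multipath matching
pursuit,'' arXiv:1308.4791.
\bibitem{Civril} A.~\c{C}ivril, ``Sparse approximation is provably hard
under coherent dictionaries,'' arXiv:1702.02885.
\bibitem{ZWJ} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan, ``Lower
bounds on the performance of polynomial-time algorithms for sparse
linear regression,'' arXiv:1402.1918.
\bibitem{GVV} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan, ``Sparse linear
regression and lattice problems,'' arXiv:2402.14645.
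\bibitem{BR} Q.~Berthet and P.~Rigollet, ``Complexity theoretic lower
bounds for sparse principal component detection,'' in \emph{COLT}, 2013.
\bibitem{KZ} P.~Koiran and A.~Zouzias, ``Hidden cliques and the
certification of the restricted isometry property,'' \emph{IEEE Trans.
Inf. Theory}, vol.~60, 2014.
\bibitem{WBP} T.~Wang, Q.~Berthet, and Y.~Plan, ``Average-case hardness
of RIP certification,'' in \emph{NIPS}, 2016.
\bibitem{BDT} R.-D. Buhai, J.~Ding, and S.~Tiegel,
``Computational-statistical gaps for improper learning in sparse linear
regression,'' in \emph{COLT}, 2024.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, ``Lasso
with latents: Efficient estimation, covariate rescaling, and
computational-statistical gaps,'' in \emph{COLT}, 2024.
\bibitem{BB} M.~Brennan and G.~Bresler, ``Reducibility and
statistical-computational gaps from secret leakage,'' in \emph{COLT},
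2020.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A
simple proof of the restricted isometry property for random matrices,''
\emph{Constr. Approx.}, vol.~28, 2008.
\bibitem{AS} K.~Axiotis and M.~Sviridenko, ``Sparse convex optimization
via adaptively regularized hard thresholding,'' \emph{J. Mach. Learn.
Res.}, vol.~22, 2021.
\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``The
condition-number barrier in sparse least squares,'' preprint, 2026
(quoted from memory; not used in the proofs).
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}.
Cambridge Univ. Press, 2014.
\end{thebibliography}
\end{document}
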